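# The Price of Continuity for Aggregation-Broadcast in Federated LoRA

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated fine-tuning with Low-Rank Adaptation (LoRA), a server turns $m$ adapters of rank $r$ into one adapter of rank $s$. Chen et al. call such a rule an **Aggregation-Broadcast Operator (ABO)** and score it by the mean squared distance from the broadcast model to the client models. Truncating the average of the products keeps this score within twice its ideal value, but is discontinuous. Averaging the factors is continuous, but its worst-case ratio to the ideal value, which we call its distortion, is infinite. We ask how small the distortion of a continuous ABO can be, and determine it exactly. If the broadcast **factors** are continuous, the optimum is $m/\lfloor s/r\rfloor$ for $r\le s<mr$: no rule improves on stacking a fixed subset of the clients and ignoring the rest. If only their **product** is continuous, the optimum is $1/(1-\theta)$, where $\theta$ is an optimal lower fusion frame bound in dimension $s+1$. The second result allows arbitrary client ranks and weights, and an explicit shrinkage operator approaches the optimum. For equal ranks and weights we give a closed form, which reduces to $\min\{m,r+1\}$ when $s=r$. We also bound from below the jumps of every operator that beats this value.

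## 1 Introduction

Federated Learning (FL) trains a shared model by repeatedly combining models trained on separate clients [2]. With LoRA [3], client $i$ keeps the pretrained weight $W_0$ fixed and learns an update $X_i=B_iA_i$, where $B_i\in\mathbb R^{d\times r}$ and $A_i\in\mathbb R^{r\times n}$. The mean of these updates can have rank $mr$, so the server generally cannot return it as a small adapter.

Chen et al. [1] describe the server by two maps $\mathcal P,\mathcal Q$ that produce the broadcast factors. Their weak convergence condition is a bound $R^2\eta^2$, with $\eta$ the learning rate, on the expectation of

$$\frac1m\sum_{i=1}^m\|\mathcal P\mathcal Q-B_iA_i\|_F^2. \tag{1}$$

They propose to design operators by minimizing this quantity. Without a rank constraint, its minimum is the variance of the client updates. We call the worst-case ratio of (1) to this variance the *distortion* of the operator. Existing methods behave as follows.

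**Sum-Product (SP) aggregation.** The server averages the products and truncates the singular value decomposition (SVD), as in FlexLoRA [4]. The distortion is at most $2$. However, the output jumps when two singular values cross at the truncation point, so an arbitrarily small change in an upload can replace a whole component of the broadcast model.

**Product-Sum (PS) aggregation.** The server averages the two factors separately. The output is continuous, but it can be wrong even when all clients hold the same model. The distortion is infinite.

**Other aggregation methods.** Stacking all adapters [5] is continuous and exact, but needs rank $mr$. Alignment and consensus-subspace methods [6, 7] keep the rank small by using spectral decompositions, which can again jump.

**Motivation.** An operator can have a finite sensitivity to rounding, quantization or other perturbations of its inputs only if it is continuous. This leads to three questions.

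- What is the least distortion of a continuous ABO?
- Does it matter whether continuity is required of the model $\mathcal P\mathcal Q$ or of the factors from which local training restarts?
- How much does a larger broadcast rank help?

**Contribution.** We answer these questions for every number of clients and every pair of ranks, for layers with $\min\{d,n\}\ge s+r$.

- When the product is continuous, the optimal distortion is the solution of an extremal problem for sums of projections (Theorem 1). A new operator, which shrinks the mean relative to the covariance of the clients, comes arbitrarily close to it. Any operator that does better has jumps of a size that we bound from below (Theorem 2).
- We solve the extremal problem for equal ranks and weights (Theorem 3). For $s=r$, the optimal distortion is $\min\{m,r+1\}$.
- When even one broadcast factor is continuous, the optimal distortion is $m/\lfloor s/r\rfloor$ (Theorem 4). For $s<2r$, no such operator has a better guarantee than always broadcasting the adapter of client 1.

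**Paper organization.** Section 2 reviews related work. Section 3 defines distortion and the operators that we compare. Section 4 states the results, and Section 5 evaluates the formulas. All proofs are in the Appendix.

## 2 Related Work

**LoRA-based federated learning.** The closest work is [1], which introduces ABOs, identifies the unconstrained minimizer of (1), and observes that truncation misses it. We use its objective but not its convergence theorems. The bound in their proof contains a term $(R^2+G^2)/2$, with $G$ the gradient bound, that does not decrease with the learning rate or the number of steps.

GLoRA [6] argues that the server should be gauge-invariant, that is, independent of how each $X_i$ is factored. FedRot-LoRA [7] aligns factors before averaging them, and Li et al. [8] characterize the rules that depend only on the products. Peng et al. [9] bound the progress of one round under client rank budgets when the server takes the arithmetic mean. We know of no earlier lower bound on the distortion of all continuous servers.

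**Topological social choice.** Obstructions to continuous averaging go back to Eckmann [10] and to Chichilnisky and Heal [11]. Chichilnisky [12] relates continuous aggregation to dictatorship. Related results concern continuous near-best approximation [13] and canonicalization [14]. The matrices of rank at most $r$ form a contractible set, so the classical impossibility theorems do not apply to them. The obstruction in this paper appears only below a certain distortion, and our task is to locate that threshold. We borrow the word distortion from metric social choice [15].

**Sums of projections.** Kruglyak, Rabanovich and Samoilenko [16] determined the scalars $\alpha$ for which $\alpha I$ is a sum of $m$ orthogonal projections. Such decompositions are called tight fusion frames. Casazza et al. [17] settled their existence for equal ranks, and Bownik, Luoto and Richmond [18] for general ranks. Our closed form uses their complement operations and the spectral tetris construction of [17]. It also needs the best lower frame bound when no tight frame exists, which we derive.

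**Other tools.** Shrinking singular values after whitening is familiar from statistics [19], and our scalar shrinker is the firm threshold of [20]. Here the whitening matrix is the covariance of the clients, and the threshold is chosen to guarantee the rank. The proof of Theorem 4 uses Quot schemes on the projective line [21, 22] and a standard cup-length argument with Stiefel–Whitney classes [23].

## 3 Aggregation-Broadcast Operator

**Notation.** There are $m\ge2$ clients, with ranks $r_i\ge1$ and weights $p_i>0$ that sum to one. A *profile* is a tuple $\omega=(B_i,A_i)_{i=1}^m$ with $B_i\in\mathbb R^{d\times r_i}$ and $A_i\in\mathbb R^{r_i\times n}$. We write

$$X_i=B_iA_i,\qquad M=\sum_ip_iX_i,\qquad V=\sum_ip_i(X_i-M)^\top(X_i-M),\qquad v=\operatorname{tr}V.$$

**Definition 1 (ABO and distortion).** An ABO of broadcast rank $s$ is a pair of maps $\omega\mapsto\mathcal P(\omega)\in\mathbb R^{d\times s}$ and $\omega\mapsto\mathcal Q(\omega)\in\mathbb R^{s\times n}$, defined on all profiles. Its broadcast model is $Y=\mathcal P\mathcal Q$. Its *distortion* $\rho$ is the least constant such that

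$$\sum_ip_i\|Y-X_i\|_F^2\le\rho\,v\qquad\text{for every profile}. \tag{2}$$

We put $\rho=\infty$ if there is no such constant.

The left side of (2) equals $v+\|Y-M\|_F^2$, so (2) is equivalent to

$$\|Y-M\|_F^2\le(\rho-1)\,v. \tag{3}$$

Distortion has a direct meaning for the losses $\mathcal L_i(W)=\|W-W_0-X_i\|_F^2$. If each client trains to its minimizer, the left side of (2) is the global loss of the broadcast model, and $v$ is the least global loss of full fine-tuning.

**SP-type aggregation-broadcast.** Here $Y$ is a best approximation of $M$ of rank at most $s$. If every $r_i\le s$, then $\|Y-M\|_F^2\le\min_i\|X_i-M\|_F^2\le v$. Hence $\rho\le2$.

**PS-type aggregation-broadcast.** Here $\mathcal P=\frac1m\sum_iB_i$ and $\mathcal Q=\frac1m\sum_iA_i$. Let one client upload $(-B,-A)$ and the others $(B,A)$, with $BA\ne0$. Then $v=0$, whereas $Y=(1-2/m)^2BA\ne M$. Hence $\rho=\infty$.

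**Fixed-subset aggregation-broadcast.** For equal ranks $r$, let $q=\lfloor s/r\rfloor$. The server stacks the adapters of clients $1,\dots,q$:

$$\mathcal P=\tfrac1q\,[B_1,\dots,B_q,0],\qquad \mathcal Q=[A_1^\top,\dots,A_q^\top,0]^\top .$$

For $q=1$, this is the *dictatorship* of client 1.

**Covariance-shrinkage (CS) aggregation-broadcast.** Our operator is given in Algorithm 1. It removes the components of the mean that are small relative to the disagreement among the clients. Its output depends only on $M$ and $V$, so it is gauge-invariant and does not depend on the order of the clients.

> **Algorithm 1: The CS Aggregation-Broadcast Operator**
>
> **Require:** a profile, a tolerance $\varepsilon>0$, and the constant $\kappa$ of (5) below.
>
> 1. Compute $M$, $V$ and $v$. If $v=0$, set $Y=M$ and go to step 5.
> 2. Set $K=V+(\varepsilon v/n)I_n$ and $C=MK^{-1/2}$.
> 3. Form $\widehat C$ by replacing each singular value $t$ of $C$ with $h(t)=\min\{t,\,2(t-\sqrt\kappa)_+\}$.
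> 4. Set $Y=\widehat CK^{1/2}$.
> 5. Broadcast any factorization $Y=\mathcal P\mathcal Q$ of inner dimension $s$.

The algorithm never truncates to a prescribed rank. That step 5 is always possible is part of Theorem 1.

## 4 Analysis

### 4.1 Assumptions

The first assumption says that the broadcast can hold any one adapter, but not all of them. The second is the homogeneous setting of [1].

**Assumption 1.** $\max_ir_i\le s<\sum_ir_i$ and $\min\{d,n\}\ge s+1$.

**Assumption 2.** $r_i=r$ and $p_i=1/m$ for all $i$.

### 4.2 Distortion Results

Chen et al. state a weak condition on products and a strong condition on factors. Continuity has the same two forms, and they lead to very different answers.

#### 4.2.1 Weak Continuity Condition

**Definition 2 (Weak Continuity Condition).** An ABO is *weakly continuous* if $Y=\mathcal P\mathcal Q$ is a continuous function of the profile.

Let $P_i$ range over the orthogonal projections of rank $r_i$ on $\mathbb R^{s+1}$, and define

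$$\theta=\max_{P_1,\dots,P_m}\lambda_{\min}\Big(\sum_ip_iP_i\Big). \tag{4}$$

This is the best lower bound of a fusion frame with the given ranks and weights. Under Assumption 1, the ranges of the $P_i$ can span $\mathbb R^{s+1}$, so $\theta>0$. Taking traces gives $\theta<1$. Put

$$\kappa=\frac{\theta}{1-\theta},\qquad \Gamma=1+\kappa=\frac1{1-\theta}. \tag{5}$$

**Theorem 1 (Weak Continuity Theorem).** *Let Assumption 1 hold. Every weakly continuous ABO has $\rho\ge\Gamma$. For every $\varepsilon>0$, Algorithm 1 defines a weakly continuous ABO of broadcast rank $s$ with $\rho\le(1+\varepsilon)\Gamma$. Thus the infimum of the distortion over weakly continuous ABOs is exactly $\Gamma$.*

The proof is in Appendix A.3. The lower bound allows the operator to inspect the factors and to favor some clients. Algorithm 1 does neither, so gauge invariance and symmetry do not change the infimum.

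The lower bound cannot be avoided by allowing tiny discontinuities. Define the *jump size* $J\in[0,\infty]$ of an ABO as the least constant such that

$$\limsup_{\omega'\to\omega}\|Y(\omega')-Y(\omega)\|_F\le J\sqrt{v(\omega)}\qquad\text{for every }\omega .$$

**Theorem 2 (Jump Bound).** *Under Assumption 1, every ABO satisfies*

$$\sqrt{\rho-1}+J\sqrt{s+1}\ \ge\ \sqrt{\Gamma-1}.$$

This is also proved in Appendix A.3.

#### 4.2.2 Closed Form under Weak Continuity

Let $a_0=0$, and let $a_{k+1}=m/(m-a_k)$ as long as $a_k<m$. Define

$$\mathcal I_m=\{a\in\mathbb R:\ a(m-a)\ge m\},\qquad \Sigma_m=\{a_k\}_k\ \cup\ \mathcal I_m\ \cup\ \{m-a_k\}_k .$$

This is the set found in [16]. We have $\Sigma_2=\{0,1,2\}$ and $\Sigma_3=\{0,1,\frac32,2,3\}$. For $m\ge4$, the sequence $0,1,\frac m{m-1},\frac{m-1}{m-2},\dots$ increases to the left endpoint of the interval $\mathcal I_m$. For $x\ge0$, let $\lfloor x\rfloor_{\Sigma_m}$ be the largest element of $\Sigma_m$ that does not exceed $x$.

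**Theorem 3 (Closed Form).** *Under Assumptions 1 and 2,*

$$\Gamma=\Big\lfloor\frac{s+1}{s+1-r}\Big\rfloor_{\Sigma_m}.$$

The proof is in Appendix A.5. The optimal distortion equals $(s+1)/(s+1-r)$ whenever this number lies in $\mathcal I_m$. Above that interval, it can take only the isolated values $m,\ m-1,\ m-\frac m{m-1},\dots$. Since $\Sigma_m$ contains every integer from $0$ to $m$, the case $s=r$ is particularly simple.

**Corollary 1.** *Under Assumptions 1 and 2 with $s=r$, we have $\Gamma=\min\{m,r+1\}$.*

For $s=r$ and $m\ge r+1$, Theorem 2 now shows that every ABO with $\rho\le2$ has $J\ge(\sqrt r-1)/\sqrt{r+1}$. For large $r$, its jumps reach almost a full standard deviation of the client updates. SP has $J\le2$, because $\|Y-M\|_F\le\sqrt v$ at every profile. Its jump size is therefore optimal among these operators up to a factor $2+o(1)$ as $r\to\infty$.

One might try to repair SP by smoothing the truncation. With few clients this is far from optimal, which explains why Algorithm 1 uses $V$.

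**Proposition 1.** *Let Assumptions 1 and 2 hold, with $s=r$ and $m\le r+1$. If $Y$ is a continuous function of $M$ alone, then $\rho\ge1+(r+1)(1-1/m)$.*

The proof is in Appendix A.6. For two clients, the bound is $(r+3)/2$, whereas $\Gamma=2$.

#### 4.2.3 Strong Continuity Condition

Local training restarts from the broadcast factors, and its trajectory depends on which factorization of $Y$ is sent. It is therefore natural to require continuity of the factors themselves.

**Definition 3 (Strong Continuity Condition).** An ABO is *strongly continuous* if $\mathcal P$ and $\mathcal Q$ are continuous functions of the profile.

**Theorem 4 (Strong Continuity Theorem).** *Let Assumptions 1 and 2 hold, and let $\min\{d,n\}\ge s+r$. If at least one of $\mathcal P$ and $\mathcal Q$ is continuous, then*

$$\rho\ \ge\ \frac{m}{\lfloor s/r\rfloor}.$$

*The fixed-subset operator is strongly continuous and attains this bound.*

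The proof is in Appendix A.7. The profiles used in the proof have balanced factors $B_i=A_i^\top$ of spectral norm at most one. In each of them, all but at most $\lfloor s/r\rfloor$ clients hold exactly the same model. On at least one of them, the broadcast loses a direction of that common model entirely.

The theorem covers every continuous way of combining factors, including learned aggregators and any finite number of smooth correction steps. It also shows that step 5 of Algorithm 1 cannot be carried out continuously when $(1+\varepsilon)\Gamma<m/\lfloor s/r\rfloor$.

## 5 Evaluation

The numbers in this section are values of the proved formulas. We report no training experiments.

### 5.1 Different Broadcast Ranks

Table 1 shows that a few extra ranks sharply reduce the price of weak continuity. They do nothing for strong continuity until a whole additional adapter fits into the broadcast.

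| Broadcast rank $s$ | 16 | 17 | 19 | 31 | 32 | 79 | 143 | 144 |
|---|---|---|---|---|---|---|---|---|
| Weakly continuous | 10 | 9 | 5 | 2 | 33/17 | 5/4 | 9/8 | 10/9 |
| Strongly continuous | 10 | 10 | 10 | 10 | 5 | 5/2 | 5/4 | 10/9 |

*Table 1: Optimal distortion for $m=10$ clients of rank $r=16$.*

### 5.2 Different Numbers of Clients

Fix a target distortion $\rho_0>2$. Under weak continuity, broadcast rank $2r-1$ suffices for every $m$. Under strong continuity, the rank must be at least $mr/\rho_0$, a constant fraction of the rank needed to stack all clients. For example, with $m=1000$, $r=16$ and $s=31$, the two optimal distortions are $2$ and $1000$.

## 6 Conclusion

We determined the least distortion of a continuous aggregation-broadcast operator. For a continuous broadcast model, it is given by an optimal fusion frame bound and is approached by covariance shrinkage. For continuous broadcast factors, it is attained by listening to a fixed subset of the clients.

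These are worst-case statements about one deterministic aggregation step. They do not say that the hard profiles arise after a few small local steps from a common adapter. They also do not bound the expected cost of randomized operators: broadcasting the adapter of a client drawn with probabilities $p_i$ has expected cost $2v$.

## A Appendix

### A.1 Additional Notation

All projections are orthogonal, and $\|\cdot\|$ is the Euclidean norm of a vector. We regard small matrices and vectors as large ones by padding them with zeros. A *bundle map* is a continuous map between real vector bundles over the same base that is linear on each fiber. Its rank may vary from point to point. Cohomology has coefficients in $\mathbb F_2$, and $w(E)=1+w_1(E)+w_2(E)+\cdots$ is the total Stiefel–Whitney class.

### A.2 Key Lemmas

Lemmas 1 and 2 give the two halves of Theorem 1. Lemma 3 gives the closed form, and Lemma 4 supplies the hard profiles for Theorem 4. They are proved in Appendix A.4.

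**Lemma 1.** *Let $g:\mathbb R^{N\times N}\to\mathbb R^{N\times N}$ satisfy $\det g(X)=0$ for all $X$. Suppose that, for some $a,b\ge0$ and all $X$,*

$$\|g(X)-X\|_F\le a\|X\|_F,\qquad \limsup_{X'\to X}\|g(X')-g(X)\|_F\le b\|X\|_F .$$

*Then $a+b\sqrt N\ge1$.*

**Lemma 2.** *Let Assumption 1 hold. For every profile and every positive definite $K\succeq V$, the matrix $MK^{-1/2}$ has at most $s$ singular values larger than $\sqrt\kappa$.*

**Lemma 3.** *Let $0<r<N$. The maximum of $\lambda_{\min}(P_1+\dots+P_m)$ over projections of rank $r$ on $\mathbb R^N$ is $\lfloor mr/N\rfloor_{\Sigma_m}$.*

**Lemma 4.** *Let $r,q\ge1$ and $m\ge q+1$. There are a compact manifold $\mathcal Z$, a real vector bundle $E$ of rank $r$ over $\mathcal Z$, and bundle maps $\phi_1,\dots,\phi_m:E\to\mathcal Z\times\mathbb R^r$ with the following properties.*

*(a) $\sum_{i=1}^m\dim\ker\phi_i(z)\le q$ for every $z\in\mathcal Z$.*

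*(b) If $s<(q+1)r$, every bundle map $E\to\mathcal Z\times\mathbb R^s$ has a nonzero kernel at some point.*

### A.3 Proof of Theorems 1 and 2

**Lower bounds.** We prove Theorem 2. Its case $J=0$ is the lower bound of Theorem 1. We may assume that $\rho$ and $J$ are finite.

Put $N=s+1$. Choose projections attaining (4), and write $P_i=U_iU_i^\top$, where $U_i\in\mathbb R^{N\times r_i}$ has orthonormal columns. Let $S=\sum_ip_iP_i\succeq\theta I$. To each $X\in\mathbb R^{N\times N}$ assign the profile $\omega(X)$ given by

$$B_i=XS^{-1}U_i,\qquad A_i=U_i^\top .$$

It depends continuously on $X$. Since $X_i=XS^{-1}P_i$, its mean is $M=X$, and

$$v=\sum_ip_i\|X_i\|_F^2-\|X\|_F^2=\operatorname{tr}(XS^{-1}X^\top)-\|X\|_F^2\le\Big(\frac1\theta-1\Big)\|X\|_F^2=\frac{\|X\|_F^2}{\kappa}.$$

Let $g(X)$ be the upper left $N\times N$ block of $Y(\omega(X))$. It has rank at most $s<N$. Passing to a block does not increase the Frobenius norm. By (3) and the definition of $J$, Lemma 1 therefore applies with

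$$a=\sqrt{(\rho-1)/\kappa},\qquad b=J/\sqrt\kappa .$$

It gives $\sqrt{\rho-1}+J\sqrt N\ge\sqrt\kappa=\sqrt{\Gamma-1}$.

**Upper bound.** If $v=0$, then $Y=M=X_1$ has rank at most $s$. Suppose that $v>0$. Then $K$ is positive definite and $K\succeq V$. Since $h$ vanishes on $[0,\sqrt\kappa]$, Lemma 2 gives $\operatorname{rank}Y=\operatorname{rank}\widehat C\le s$.

We have $0\le t-h(t)\le\sqrt\kappa$ for all $t\ge0$, so $\widehat C-C$ has spectral norm at most $\sqrt\kappa$. Consequently,

$$\|Y-M\|_F^2=\|(\widehat C-C)K^{1/2}\|_F^2\le\kappa\operatorname{tr}K=\kappa(1+\varepsilon)v. \tag{6}$$

By (3), $\rho\le1+\kappa(1+\varepsilon)\le(1+\varepsilon)\Gamma$.

Finally, $\widehat C=\psi(CC^\top)C$, where $\psi(t)=h(\sqrt t)/\sqrt t$ and $\psi(0)=0$. The function $\psi$ is continuous on $[0,\infty)$, so $Y$ is continuous at profiles with $v>0$. At profiles with $v=0$, continuity follows from (6) and the continuity of $M$ and $v$. ∎

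### A.4 Proof of Lemmas

#### A.4.1 Proof of Lemma 1

We may assume $a<1$. Let $\hat g(X)$ be the convex hull of the set of matrices $Z$ such that $(X,Z)$ lies in the closure of the graph of $g$. Since $g$ is locally bounded, $\hat g$ has nonempty compact convex values. By Carathéodory's theorem, it also has a closed graph. By the hypotheses and the convexity of balls, every $Z\in\hat g(X)$ satisfies

$$\|Z-X\|_F\le a\|X\|_F,\qquad \|Z-g(X)\|_F\le b\|X\|_F .$$

Let $L=\sqrt N/(1-a)$. The set-valued map $X\mapsto I+X-\hat g(X)$ sends the closed ball of radius $L$ into itself, because $\sqrt N+aL=L$. Kakutani's fixed point theorem gives an $X$ in this ball with $I\in\hat g(X)$. Since $g(X)$ is singular,

$$1\le\|I-g(X)\|_F\le bL=\frac{b\sqrt N}{1-a}.$$

This is the claimed inequality. ∎

#### A.4.2 Proof of Lemma 2

Suppose that $s+1$ singular values exceed $\sqrt\kappa$. Then there is a subspace $F\subset\mathbb R^n$ of dimension $s+1$ such that every nonzero $x\in F$ satisfies

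$$\|Mx\|^2>\kappa\,x^\top Kx\ge\kappa\,x^\top Vx=\kappa\Big(\sum_ip_i\|X_ix\|^2-\|Mx\|^2\Big).$$

Since $\theta=\kappa/(1+\kappa)$, this gives

$$\|Mx\|^2>\theta\sum_ip_i\|X_ix\|^2\qquad(0\ne x\in F). \tag{7}$$

In particular, $H=MF$ has dimension $s+1$. Let $\Pi$ be the projection onto $H$. The range of $\Pi X_i$ has dimension at most $r_i$, so it lies in the range of some projection $P_i$ of rank $r_i$ on $H$.

By (4), there is a unit vector $y\in H$ with $\sum_ip_i\|P_iy\|^2\le\theta$. Write $y=Mx$ with $x\in F$. The Cauchy–Schwarz inequality and (7) give

$$1=\sum_ip_i\langle y,\Pi X_ix\rangle=\sum_ip_i\langle P_iy,\Pi X_ix\rangle\le\Big(\theta\sum_ip_i\|X_ix\|^2\Big)^{1/2}<\|Mx\|=1,$$

a contradiction. ∎

#### A.4.3 Proof of Lemma 3

Call $m$ projections on a nonzero finite-dimensional real space a *tight family of level $\alpha$* if they sum to $\alpha I$. Steps 1, 2 and 4 follow [16, 17, 18]. We include them so that the proof is complete over the reals.

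**Step 1: two operations on tight families.** The *spatial complement* $P_i\mapsto I-P_i$ changes the level to $m-\alpha$.

For $\alpha>1$, the *Naimark complement* keeps the ranks $c_i$, changes the dimension from $N$ to $\sum_ic_i-N$, and changes the level to $\alpha/(\alpha-1)$. To construct it, write $P_i=U_iU_i^\top$ with $U_i^\top U_i=I$, and put $U=[U_1,\dots,U_m]$. The matrix

$$\frac{\alpha I-U^\top U}{\alpha-1}$$

is positive semidefinite and has identity diagonal blocks. Its only nonzero eigenvalue is $\alpha/(\alpha-1)$, with multiplicity $\sum_ic_i-N=(\alpha-1)N>0$. Write it as $\widetilde U^\top\widetilde U$, where $\widetilde U$ has full row rank. The blocks $\widetilde U_i$ give the required projections $\widetilde U_i\widetilde U_i^\top$.

The Naimark complement followed by the spatial complement changes the level to

$$\Psi(\alpha)=m-\frac{\alpha}{\alpha-1}.$$

The function $\Psi$ is increasing on $(1,\infty)$. The recursion gives $a_{k+2}=(m-a_k)/(m-a_k-1)$ whenever $a_{k+2}$ is defined, and hence $\Psi(a_{k+2})=a_k$.

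**Step 2: every level lies in $\Sigma_m$.** Levels lie in $[0,m]$. By the spatial complement, it suffices to exclude $a_k<\alpha<a_{k+1}$ for every $k$.

For $k=0$, this holds because a nonzero projection has norm one. For $k=1$, the level $\Psi(\alpha)<\Psi(a_2)=0$ would be negative. For $k\ge2$, the level $\Psi(\alpha)$ would lie in $(a_{k-2},a_{k-1})$, and we conclude by induction.

**Step 3: the upper bound.** Let $P_1,\dots,P_m$ maximize $\lambda=\lambda_{\min}(\sum_iP_i)$, and let $H$ be the eigenspace of $\lambda$. For skew-symmetric matrices $\Omega_i$, the derivative of $\sum_ie^{t\Omega_i}P_ie^{-t\Omega_i}$ at $t=0$ is $\sum_i(\Omega_iP_i-P_i\Omega_i)$. Its compression to $H$ cannot be positive definite, since the least eigenvalue would then increase for small $t>0$.

These compressions form a linear space that misses the open cone of positive definite operators on $H$. By separation, there is a nonzero $\Lambda\succeq0$, supported on $H$, such that

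$$\operatorname{tr}\big(\Omega_i(P_i\Lambda-\Lambda P_i)\big)=0$$

for every $i$ and every skew-symmetric $\Omega_i$. The matrix $P_i\Lambda-\Lambda P_i$ is itself skew-symmetric, so it is zero.

Thus every $P_i$ preserves the range of $\Lambda$, and the restrictions form a tight family of level $\lambda$. By Step 2, $\lambda\in\Sigma_m$. Taking the trace on $\mathbb R^N$ gives $\lambda\le mr/N$. Hence $\lambda\le\lfloor mr/N\rfloor_{\Sigma_m}$.

**Step 4: attainment when $mr/N\in\mathcal I_m$.** Call a pair of integers $(c,N)$ *tight* if there is a tight family on $\mathbb R^N$ whose ranks all equal $c$. Its level is then $\alpha=mc/N$. The condition $\alpha\in\mathcal I_m$ reads

$$N^2-mcN+mc^2\le0,$$

and it implies $0<c<N<mc$. The involutions $(c,N)\mapsto(N-c,N)$ and $(c,N)\mapsto(c,mc-N)$ preserve this condition. By Step 1, they also preserve tightness.

The first involution decreases $c+N$ if $2c>N$, and the second does so if $2N>mc$. We may therefore assume $2c\le N$ and $2N\le mc$. Then $\alpha\ge2$ and $m\ge2\alpha\ge\alpha+2$.

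For $0\le j\le N$, write $j\alpha=k_j+f_j$, where $k_j$ is an integer and $0\le f_j<1$. Then $k_{j+1}\ge k_j+2$, $k_N=mc$ and $f_0=f_N=0$. We define unit vectors $u_1,\dots,u_{mc}$ in blocks. For $0\le j<N$, block $j$ has the indices $k_j+1,\dots,k_{j+1}$. Its first two vectors are

$$\sqrt{f_j/2}\;e_j\pm\sqrt{1-f_j/2}\;e_{j+1}\qquad(\text{with }e_0=0),$$

and its other vectors equal $e_{j+1}$.

In $\sum_lu_lu_l^\top$, the off-diagonal terms cancel in pairs. Diagonal entry $j+1$ equals $k_{j+1}-k_j-f_j+f_{j+1}=\alpha$. The sum is therefore $\alpha I$.

The vectors with a nonzero coordinate $j+1$ have indices in $[k_j+1,k_{j+1}+2]$. Any two of these indices differ by less than $\alpha+2\le m$. Hence each residue class of indices modulo $m$ consists of $c$ orthonormal vectors. The projections onto their spans show that $(c,N)$ is tight.

**Step 5: attainment when $mr/N\notin\mathcal I_m$.** The pairs $\nu_0=(0,1)$ and $\nu_1=(1,m)$ are tight, with levels $a_0$ and $a_1$. Whenever $a_{k+2}$ is defined, we have $m-a_k>1$. We can then apply the spatial complement to $\nu_k$, followed by the Naimark complement. This gives a tight pair $\nu_{k+2}$ of level $a_{k+2}$.

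The map $\nu_k\mapsto\nu_{k+2}$ is $(c,N)\mapsto(N-c,\,m(N-c)-N)$, an integer linear map of determinant one. Also $\nu_2=(1,m-1)$, so $\det(\nu_0,\nu_1)=\det(\nu_1,\nu_2)=-1$. Therefore any two consecutive vectors $\nu_k,\nu_{k+1}$ form a basis of $\mathbb Z^2$.

Let $\alpha=mr/N$. If $a_k\le\alpha\le a_{k+1}$, then $(r,N)$ lies in the cone spanned by $\nu_k$ and $\nu_{k+1}$. It is thus a combination of them with nonnegative integer coefficients. The corresponding direct sum of tight families consists of projections of rank $r$ on $\mathbb R^N$, and the spectrum of their sum lies in $\{a_k,a_{k+1}\}$.

If $m-a_{k+1}\le\alpha\le m-a_k$, apply this construction to $(N-r,N)$ and take spatial complements. The spectrum then lies in $\{m-a_{k+1},m-a_k\}$.

Every $\alpha\in(0,m)\setminus\mathcal I_m$ lies in an interval $[a_k,a_{k+1})$ or $[m-a_{k+1},m-a_k)$, whose left endpoint is $\lfloor\alpha\rfloor_{\Sigma_m}$. So the bound of Step 3 is attained. ∎

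#### A.4.4 Proof of Lemma 4

**Step 1: the manifold.** Let $\mathsf{Quot}$ be the scheme over $\mathbb R$ that parametrizes exact sequences

$$0\to\mathcal S\to\mathcal O^{\oplus r}\to\mathcal T\to0$$

on $\mathbb P^1$, where $\mathcal T$ is a torsion sheaf of length $q$. We use the following standard facts [22, Section 2.2]:

- The scheme is projective and carries a universal sequence that is flat over it.
- Its tangent space at a point is $\operatorname{Hom}(\mathcal S,\mathcal T)$.
- It is smooth at every point where $\operatorname{Ext}^1(\mathcal S,\mathcal T)=0$.

Since $\mathbb P^1$ is a smooth curve, each $\mathcal S$ is locally free of rank $r$. Hence $\operatorname{Ext}^1(\mathcal S,\mathcal T)=H^1(\mathcal S^*\otimes\mathcal T)=0$ and $\dim\operatorname{Hom}(\mathcal S,\mathcal T)=qr$. The set of real points $\mathcal Z=\mathsf{Quot}(\mathbb R)$ is therefore a closed smooth manifold of dimension $qr$. For $r=1$, it is the projective space of real polynomials of degree at most $q$.

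The universal subsheaf is flat over $\mathsf{Quot}$ with locally free fibers, so it is locally free. It defines a real vector bundle of rank $r$ on $\mathbb R\times\mathcal Z$. For $x\in\mathbb R$, let $E^x$ be its restriction to $\{x\}\times\mathcal Z$. The inclusion into $\mathcal O^{\oplus r}$ gives a bundle map $\phi_x:E^x\to\mathcal Z\times\mathbb R^r$.

Since $\mathbb R$ is contractible, all the $E^x$ are isomorphic to one bundle $E$. Fix such isomorphisms, and use the points $x=1,\dots,m$. The cokernel of $\phi_x(z)$ is the fiber of $\mathcal T$ at $x$. Its dimension is at most the length of $\mathcal T$ at $x$, and these lengths sum to at most $q$. The kernel and cokernel of $\phi_x(z)$ have equal dimension, so (a) follows.

**Step 2: $w_r(E)^q\ne0$.** The first coordinate of $\phi_i$ is a section of $(E^i)^*$. For $i=1,\dots,q$, these form a section $\sigma$ of the bundle $\bigoplus_{i=1}^q(E^i)^*$, which has rank $qr$.

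Let $\mathcal T_0$ be the sum of the skyscraper sheaves $\mathbb R$ at the points $1,\dots,q$. Let $\pi:\mathcal O^{\oplus r}\to\mathcal T_0$ evaluate the first coordinate at these points, and put $\mathcal S_0=\ker\pi$. The section $\sigma$ vanishes at $\mathcal S$ exactly when $\mathcal S\subset\mathcal S_0$. Both subsheaves have colength $q$, so this forces $\mathcal S=\mathcal S_0$. Thus $\sigma$ has exactly one zero.

We check that this zero is transverse. A tangent vector $\xi\in\operatorname{Hom}(\mathcal S_0,\mathcal T_0)$ corresponds to a deformation of $\mathcal S_0$ over $\mathbb R[\delta]/(\delta^2)$. Its local sections are $f+\delta f'$, with $f\in\mathcal S_0$ and $\pi(f')=\xi(f)$. On such a section, $\pi(f+\delta f')=\delta\,\xi(f)$. The derivative of $\sigma$ is therefore the natural isomorphism

$$\operatorname{Hom}(\mathcal S_0,\mathcal T_0)\ \cong\ \bigoplus_{i=1}^q(E^i)^*\big|_{\mathcal S_0}.$$

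The top Stiefel–Whitney class, evaluated on the fundamental class, counts the zeros of a transverse section modulo two. Since $E^*\cong E$, we obtain $\langle w_r(E)^q,[\mathcal Z]\rangle=1$.

**Step 3: longer products vanish.** For $i=1,\dots,q+1$, let $O_i$ be the open set on which $\phi_i$ is invertible. By (a), these sets cover $\mathcal Z$. The bundle $E$ is trivial on $O_i$, so each $w_j(E)$ with $j\ge1$ lifts to $H^j(\mathcal Z,O_i)$. A product of $q+1$ such classes therefore comes from $H^*(\mathcal Z,\bigcup_iO_i)=0$. Consequently,

$$w(E)^{-1}=\sum_{k=0}^q\big(w_1(E)+\dots+w_r(E)\big)^k .$$

The component of this class in degree $qr$ is $w_r(E)^q$, which is nonzero by Step 2.

**Step 4: proof of (b).** Suppose that a bundle map $E\to\mathcal Z\times\mathbb R^s$ is injective on every fiber. The orthogonal complement of its image has rank $s-r$. By the Whitney sum formula, its total Stiefel–Whitney class is $w(E)^{-1}$. Step 3 then forces $s-r\ge qr$. ∎

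### A.5 Proof of Theorem 3

Put $N=s+1$ and $\Phi(a)=m/(m-a)$. By Lemma 3, $m\theta=\lfloor mr/N\rfloor_{\Sigma_m}$. By (5), $\Gamma=\Phi(m\theta)$.

The function $\Phi$ is increasing on $[0,m)$, and

$$\Phi(a_k)=a_{k+1},\qquad \Phi(m-a_{k+1})=m-a_k .$$

For $m\ge4$, it also fixes both endpoints of $\mathcal I_m$. It is therefore an increasing bijection from $\Sigma_m\setminus\{m\}$ onto $\Sigma_m\setminus\{0\}$. Hence

$$\Gamma=\Phi\big(\lfloor mr/N\rfloor_{\Sigma_m}\big)=\big\lfloor\Phi(mr/N)\big\rfloor_{\Sigma_m}=\Big\lfloor\frac N{N-r}\Big\rfloor_{\Sigma_m},$$

as claimed. ∎

### A.6 Proof of Proposition 1

Put $N=r+1$, and assume $\rho<\infty$. Given $X\in\mathbb R^{N\times N}$, select its $m$ shortest columns $x_{j_1},\dots,x_{j_m}$. Form $X_i$ from $X$ by setting column $j_i$ to zero and multiplying the other selected columns by $m/(m-1)$. Each $X_i$ has rank at most $r$, their mean is $X$, and

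$$v=\frac1{m-1}\sum_{i=1}^m\|x_{j_i}\|^2\le\frac{m}{(m-1)N}\|X\|_F^2 .$$

Let $g(X)$ be the upper left $N\times N$ block of the broadcast model. It is singular. It is also continuous in $X$, because $Y$ is a continuous function of the mean. Lemma 1 with $b=0$ gives $(\rho-1)\,m/((m-1)N)\ge1$, which is the claim. ∎

### A.7 Proof of Theorem 4

Put $q=\lfloor s/r\rfloor$ and $\tau=q/m$. Assumption 1 gives $1\le q<m$. Moreover, $s<(q+1)r\le s+r$.

**Upper bound.** For the fixed-subset operator, $Y-M=\sum_ic_i(X_i-M)$, where $c_i=1/q-1/m$ for $i\le q$ and $c_i=-1/m$ otherwise. Since $\sum_ic_i^2=1/q-1/m$, the Cauchy–Schwarz inequality gives $\|Y-M\|_F^2\le(m/q-1)v$. Hence $\rho\le m/q$.

**The hard profiles.** Take $\mathcal Z$, $E$ and the $\phi_i$ from Lemma 4, and put $D=(q+1)r\le\min\{d,n\}$. By property (a), the map $(\phi_1,\dots,\phi_{q+1})$ is injective on every fiber. We use it to regard $E$ as a subbundle of $\mathcal Z\times\mathbb R^D$. Let $\Pi(z)$ be the projection onto the fiber $E_z$, and put

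$$F_i(z)=\phi_i(z)\Pi(z)\in\mathbb R^{r\times D}.$$

Among the $mr$ singular values of $F_1(z),\dots,F_m(z)$, at most $q$ vanish. The $(q+1)$-st smallest is thus a positive continuous function on the compact space $\mathcal Z$. After multiplying all the $F_i$ by one constant, we may assume that it is at least $1$ everywhere.

Let $\chi(t)=\max\{1,t\}^{-1/2}$, and define a profile $\omega(z)$ by

$$A_i=\chi(F_iF_i^\top)F_i,\qquad B_i=A_i^\top .$$

Thus $A_i$ is obtained from $F_i$ by capping its singular values at $1$, and $\omega(z)$ is continuous in $z$. The row space of $A_i$ lies in $E_z$. Therefore

$$X_i=A_i^\top A_i=\Pi-\Delta_i,\qquad 0\preceq\Delta_i\preceq\Pi,\qquad \sum_i\operatorname{rank}\Delta_i\le q. \tag{8}$$

**Lower bound.** Suppose that $\mathcal Q$ is continuous. Restricting $\mathcal Q(\omega(z))$ to $E_z$ defines a bundle map $E\to\mathcal Z\times\mathbb R^s$. By property (b), there are a point $z$ and a unit vector $y\in E_z$ with $\mathcal Q(\omega(z))y=0$. If instead $\mathcal P$ is continuous, the same argument applies to $\mathcal P^\top$. In either case, $y^\top Yy=0$ at the profile $\omega(z)$.

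At this profile, put $\bar\Delta=\frac1m\sum_i\Delta_i$ and $\beta=y^\top\bar\Delta y$. By (8), $0\le\beta\le\operatorname{tr}\bar\Delta\le\tau<1$. Since $M=\Pi-\bar\Delta$,

$$\|Y-M\|_F\ge|y^\top(Y-M)y|=1-\beta>0 .$$

Again by (8),

$$v=\frac1m\sum_i\|\Delta_i\|_F^2-\|\bar\Delta\|_F^2\le\tau-\beta^2 .$$

The identity

$$\tau(1-\beta)^2-(1-\tau)(\tau-\beta^2)=(\tau-\beta)^2$$

now gives $\|Y-M\|_F^2\ge(1/\tau-1)\,v$, and the left side is positive. If $v=0$, then $\rho=\infty$. Otherwise (3) gives $\rho\ge1/\tau=m/q$. ∎
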